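# Random Projection Preserves Distance Functions Pointwise, up to a Change of Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Sheehy showed that a random projection $f$ of $n$ points $P\subset\mathbb{R}^D$ into $O(\log n/\varepsilon^2)$ dimensions preserves the persistent homology of the distance to $P$, although it cannot preserve the values of that function. We show that the values are preserved after a change of coordinates. With high probability, $f|_P$ extends to a diffeomorphism of $\mathbb{R}^D$ that changes the distance from any point of space to any point of $P$ by a factor of at most $1+\varepsilon$. As a consequence, random projection preserves, in degrees up to about half the target dimension, the persistent homology of functions that are not monotone in the distances to $P$. Examples describe complements of unions of balls, medial axes, and nearest neighbor decision boundaries. For an arbitrary near-isometry of $P$, we determine the least error of such a diffeomorphism up to a constant factor. For a single weighted $k$th nearest neighbor distance, we show that the error can be taken arbitrarily close to the distortion of the pairwise distances, which is optimal.

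## 1 Introduction

When two functions have nearly the same persistent homology, are they nearly the same function written in different coordinates? In general they are not. A persistence diagram does not record whether a sublevel set is knotted, how its features are arranged, or how it meets the sublevel sets of another function. We ask the question for one pair of functions: the distance to a set $P$ of $n$ points in $\mathbb{R}^D$, and the distance to a random projection $f(P)$.

Sheehy [18] proved that their persistence diagrams agree up to a factor of $1+\varepsilon$ when the target dimension is $d=O(\log n/\varepsilon^2)$. He proved the same for weighted $k$th nearest neighbor distances. A projection has a kernel, so it cannot preserve the functions themselves, and he worked with their critical points instead.

We show that this obstacle comes only from applying the linear map to points outside of $P$. With high probability, there is a diffeomorphism $h$ of $\mathbb{R}^D$ such that
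$$\frac{\|x-p\|}{1+\varepsilon}\le\|h(x)-f(p)\|\le(1+\varepsilon)\|x-p\|\qquad\text{for all }x\in\mathbb{R}^D,\ p\in P$$
(Theorem 11). This one change of coordinates moves $P$ into $\mathbb{R}^d$ and preserves the $k$th nearest neighbor distance pointwise, for all $k$ and all weights at once. It also preserves ratios and reciprocals of distances, which extends Sheehy's theorem to sets that are not built from unions and intersections of balls (Theorem 14).

We also determine what a map must preserve for such coordinates to exist. For one distance function at a time, pairwise distances are enough, with no loss in the constant (Theorem 5). For all distances at once, pairwise error $\varepsilon$ can force pointwise error of order $\sqrt\varepsilon$. The condition that is both necessary and sufficient is that the map preserve distances between centroids (Theorems 7 and 8).

Two bodies of earlier work are closest to ours. The first refines Sheehy's theorem. Kerber and Raghvendra [11] obtained a similar result independently. Lotz [14] improved the constant and replaced $\log n$ by a squared Gaussian width, and Arya, Boissonnat, Dutta, and Lotz [2] treated the $k$-distance. These papers compare Čech complexes through the radii of minimum enclosing balls. They do not compare the ambient spaces.

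The second concerns the *terminal embeddings* of Elkin, Filtser, and Neiman [9], which map all of $\mathbb{R}^D$ to a space of low dimension and preserve distances to $P$. Mahabadi, Makarychev, Makarychev, and Razenshteyn [15] achieved distortion $1+\varepsilon$, and Narayanan and Nelson [17] did so in dimension $O(\log n/\varepsilon^2)$. Chiclana, Iwen, and Roach [6] treated infinite sets. Brugiapaglia, Chiclana, Hoheisel, and Iwen [4] made the map for a finite set locally Hölder almost everywhere. These maps are defined one point at a time and have no continuous inverse, so they do not give interleavings. Our $h$ has the same guarantee, and following it by $(y,z)\mapsto(y,\|z\|)$ gives a terminal embedding into $\mathbb{R}^{d+1}$. Invertibility is the new feature. Damelin and Fefferman [7] extend near-isometries of finite sets to diffeomorphisms that nearly preserve all distances, but the accuracy they require of the data depends on the number of points.

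The proofs move $P$ continuously to $f(P)$ and carry the rest of space along by a flow, in the manner of Moser [16]. The motion is adapted from one used by Alexander [1] and by Bezdek and Connelly [3]. The duality argument in Theorem 7 is an infinitesimal version of the minimax argument of [15, 17], and our condition on centroids is a variant of the convex hull distortion of [17] that makes sense for nonlinear maps.

## 2 Background

**Distance Functions.** Let $P\subset\mathbb{R}^D$ have $n\ge2$ points with weights $w(p)\ge0$. As in [18], put
$$\pi_p(x)=\sqrt{\|x-p\|^2+w(p)^2},$$
and let $\mathrm{d}^k_P(x)$ be the $k$th smallest of these numbers. The image of a point under a map keeps its weight.

We regard $\mathbb{R}^d$ as the span of the first $d$ coordinates in any larger Euclidean space. For $Q\subset\mathbb{R}^d$ we have $\mathrm{d}^k_Q(y,z)^2=\mathrm{d}^k_Q(y)^2+\|z\|^2$. Thus the function on the larger space is determined by the function on $\mathbb{R}^d$, and its sublevel sets deformation retract onto those in $\mathbb{R}^d$.

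**Interleavings and Changes of Coordinates.** Homology has coefficients in a field. Two persistence modules indexed by $\alpha>0$ are *$c$-interleaved* if there are natural maps from each at $\alpha$ to the other at $c\alpha$ whose composites are the structure maps. When the persistence diagrams are defined, they then agree up to a factor of $c$ [5].

Suppose that $\varphi/c\le\psi\circ h\le c\varphi$ for nonnegative functions $\varphi,\psi$ and a homeomorphism $h$. Then $h$ and $h^{-1}$ give a $c$-interleaving of the homology of the sublevel sets. The infimum of $\log c$ over all $h$ is the *natural pseudo-distance* [8] between $\log\varphi$ and $\log\psi$.

The converse fails. The subsets $\{0,1,4,5\}$ and $\{0,1,2,5\}$ of the line have the same diagram. A homeomorphism between them must match their middle gaps, so $c\ge3$.

**Definition 1.** Let $f:P\to\mathbb{R}^d$ and $N\ge\max(D,d)$. A map $h:\mathbb{R}^N\to\mathbb{R}^N$ is *$c$-terminal for $f$* if
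$$\|x-p\|/c\le\|h(x)-f(p)\|\le c\|x-p\|\qquad\text{for all }x\in\mathbb{R}^N,\ p\in P.$$

Such a map agrees with $f$ on $P$. It changes every $\pi_p$, and hence every $\mathrm{d}^k_P$, by a factor of at most $c$, whatever the weights. Its product with the identity on further coordinates is again $c$-terminal.

**Centroids.** For real numbers $\lambda_p$ and vectors $u_p,v_p$, expanding the left side gives
$$\frac12\sum_{p,q}\lambda_p\lambda_q\langle u_p-u_q,v_p-v_q\rangle=\Big(\sum_p\lambda_p\Big)\sum_p\lambda_p\langle u_p,v_p\rangle-\Big\langle\sum_p\lambda_pu_p,\sum_p\lambda_pv_p\Big\rangle.\tag{1}$$

Call $b\in\mathbb{R}^P$ *balanced* if $\sum_p b_p=0$. For such $b$ and a map $f:P\to\mathbb{R}^d$, define
$$z_b=\sum_pb_p\,p,\qquad z'_b=\sum_pb_pf(p),\qquad s(b)^2=\frac12\sum_{p,q}|b_p||b_q|\,\|p-q\|^2.$$
When $\|b\|_1=2$, the positive and negative parts of $b$ are probability measures. Then $z_b$ is the difference of their centroids, and $s(b)$ is twice the standard deviation of their average. From (1),
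$$\|z_b\|^2=-\frac12\sum_{p,q}b_pb_q\|p-q\|^2\le s(b)^2,\tag{2}$$
$$s(b)^2\le\|b\|_1\sum_p|b_p|\,\|p-x\|^2\quad\text{for every }x.\tag{3}$$

**Definition 2.** The *centroid distortion* $\eta(f)$ is the least $\eta$ such that
$$\big|\,\|z'_b\|-\|z_b\|\,\big|\le\eta\,s(b)\qquad\text{for all balanced }b.$$

Let $\delta_p\in\mathbb{R}^P$ be the indicator of $p$. Taking $b=\delta_p-\delta_q$ shows that $f$ preserves pairwise distances up to $1\pm\eta(f)$. Conversely, if $f$ preserves squared distances up to $1\pm\varepsilon$, then (2) gives $\big|\|z'_b\|^2-\|z_b\|^2\big|\le\varepsilon s(b)^2$, and so $\eta(f)\le\sqrt\varepsilon$.

**Random Projection.** For $d<D$, a *$d$-map* is $\sqrt{D/d}\,V$, where $V$ is a uniformly random $d\times D$ matrix with orthonormal rows. Let $K$ be the convex hull of the unit vectors $(p-q)/\|p-q\|$ for distinct $p,q\in P$. Its Gaussian width is $\omega=\mathbb{E}\sup_{z\in K}\langle g,z\rangle$, where $g$ is a standard Gaussian vector. It satisfies $\omega\le2\sqrt{\log n}$.

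The letter $C$ denotes an absolute constant that may change between occurrences. We use the matrix deviation inequality of Liaw, Mehrabian, Plan, and Vershynin [13, Theorem 1.4]. If $G$ is a $d\times D$ matrix of independent standard Gaussians and $u\ge0$, then with probability at least $1-e^{-u^2}$,
$$\sup_{z\in K}\big|\,\|Gz\|-\sqrt d\,\|z\|\,\big|\le C(\omega+u).\tag{4}$$

## 3 The Main Results

Section 3.1 reduces the construction of a diffeomorphism to the choice of a velocity at a single point. We make that choice for one distance function in Section 3.2 and for all distances in Section 3.3. Sections 3.4 and 3.5 apply the result to random projections.

In Sections 3.1–3.3, the map $f:P\to\mathbb{R}^d$ is injective, and we work in $\mathbb{R}^N$ in either of two settings:

- $f$ is arbitrary and $N=D+d$;
- $f$ is the restriction of a linear map, $d<D$, and $N=D$.

### 3.1 Motions and Flows

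Put $T=\pi/2$.

**Lemma 3.** *There are smooth paths $p(t)\in\mathbb{R}^N$, for $p\in P$ and $t\in[0,T]$, and an orthogonal map $U$, such that $p(0)=p$ and $Up(T)=f(p)$. For every balanced $b$, the vector $z_b(t)=\sum_p b_p\,p(t)$ satisfies*
$$\|z_b(t)\|^2=\cos^2t\,\|z_b\|^2+\sin^2t\,\|z'_b\|^2.\tag{5}$$
*In particular, the points never collide.*

*Proof.* In the first setting, take $p(t)=(\cos t\cdot p,\ \sin t\cdot f(p))$ and let $U$ exchange the two blocks of coordinates.

In the second, let $e_i$ be an orthonormal eigenbasis of $f^\top f$ with eigenvalues $\nu_i\ge0$. Define
$$L_te_i=\sqrt{\cos^2t+\nu_i\sin^2t}\;e_i,\qquad p(t)=L_tp.$$
The coefficient is smooth on $[0,T]$, since it equals $\cos t$ when $\nu_i=0$. We have $\|L_tx\|^2=\cos^2t\,\|x\|^2+\sin^2t\,\|f(x)\|^2$, which gives (5). At $t=T$ this says $\|L_Tx\|=\|f(x)\|$ for all $x$, so $f=UL_T$ for some orthogonal $U$. □

Fix this motion. When the time is clear, we write $p$ for $p(t)$ and $\dot p$ for its velocity. The *strain* of a pair of distinct points is
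$$\frac{d}{dt}\log\|p-q\|=\frac{\langle\dot p-\dot q,p-q\rangle}{\|p-q\|^2}.$$

Let $\Omega$ be the set of $(t,x)\in[0,T]\times\mathbb{R}^N$ such that $x\ne p(t)$ for all $p$. Call a smooth function $\Phi:\mathbb{R}^P\to\mathbb{R}$ an *average* if its gradient $(\mu_p)$ is everywhere a probability vector. An average defines a function on $\Omega$ by
$$\varphi(t,x)=\Phi\big((\log\pi_{p(t)}(x))_{p\in P}\big).$$
If $x$ moves with velocity $v$, then $\varphi$ changes at the rate
$$\partial_t\varphi+\langle\nabla\varphi,v\rangle=\sum_p\mu_p\,r_p,\qquad\text{where } r_p=\frac{\langle v-\dot p,\,x-p\rangle}{\pi_p(x)^2}.\tag{6}$$

**Lemma 4.** *Let $\varphi_1,\dots,\varphi_m$ be defined by averages. Let $\ell(t)<0<u(t)$ be continuous functions such that every strain at time $t$ lies in $J_t=(\ell(t),u(t))$. Call $v$ admissible at $(t,x)\in\Omega$ if the rate (6) lies in $J_t$ for every $\varphi_j$.*

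*If each point of $\Omega$ has an admissible velocity, then there is a diffeomorphism $g$ of $\mathbb{R}^N$ with $g(p)=p(T)$ for $p\in P$ and*
$$\int_0^T\ell\,dt\le\varphi_j(T,g(x))-\varphi_j(0,x)\le\int_0^Tu\,dt\qquad\text{for all }j\text{ and all }x\notin P.$$

*Proof.* We cover $[0,T]\times\mathbb{R}^N$ by relatively open sets of three kinds. Each carries a smooth velocity field that is admissible at all of its points in $\Omega$.

*Near a point of $\Omega$.* Use a constant admissible velocity. It remains admissible on a neighborhood contained in $\Omega$.

*Near the path of $q\in P$.* Use $v=\dot q(t)$, so that $r_q=0$. For $p\neq q$, the value of $r_p$ at $x=q(t)$ is the strain of the pair times a number in $(0,1]$, so it lies in $J_t$. By continuity, all the $r_p$ lie in $J_t$ on a neighborhood of the path, and so does every convex combination of them. Take this neighborhood disjoint from the other paths.

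*Near infinity.* Use $v=0$ for $\|x\|>R$. Then $|r_p|\le\|\dot p\|/\|x-p\|$, so this is admissible for large $R$. Take $R$ so large that the paths stay in $\|x\|<R$, and intersect the sets of the first two kinds with $\|x\|<R+1$.

The admissible velocities at a point form a convex set. A smooth partition of unity therefore gives a smooth, compactly supported field $v(t,x)$ that is admissible throughout $\Omega$. Only one set of the cover meets the path of $q$, so $v(t,q(t))=\dot q(t)$.

Let $g$ be the flow of this field from time $0$ to time $T$. The paths $q(t)$ are integral curves, so by uniqueness all other integral curves stay in $\Omega$. Integrating (6) along them proves the lemma. □

### 3.2 One Distance Function at a Time

Sheehy's proof rests on controlling the distance function at its critical points. The same control is enough for a change of coordinates, because at any other point we can cancel the change in the function by moving along its gradient.

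**Theorem 5.** *Suppose that $0<c_-\le1\le c_+$ and*
$$c_-\|p-q\|\le\|f(p)-f(q)\|\le c_+\|p-q\|\qquad\text{for all }p,q\in P.$$
*For any weights, any $1\le k\le n$, and any $\gamma>0$, there is a diffeomorphism $h$ of $\mathbb{R}^N$ that agrees with $f$ on $P$ and satisfies*
$$e^{-\gamma}c_-\,\mathrm{d}^k_P(x)\le\mathrm{d}^k_{f(P)}(h(x))\le e^{\gamma}c_+\,\mathrm{d}^k_P(x)\qquad\text{for all }x\in\mathbb{R}^N.$$

*Proof.* The function that takes $y\in\mathbb{R}^P$ to its $k$th smallest coordinate is nondecreasing in each coordinate. It commutes with adding a constant to all coordinates, and it is $1$-Lipschitz in the maximum norm. Convolve it with a smooth probability density supported in $[-\gamma/4,\gamma/4]^P$. The result is an average, and its function $\varphi(t,\cdot)$ is within $\gamma/4$ of $\log\mathrm{d}^k_{P(t)}$.

By (5), a pair whose distance is multiplied by $\rho$ under $f$ has strain
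$$\sigma(\rho,t)=\frac{(\rho^2-1)\sin t\cos t}{1+(\rho^2-1)\sin^2t}.$$
This is nondecreasing in $\rho$, vanishes for $\rho=1$, and has integral $\log\rho$ over $[0,T]$. Put
$$\ell(t)=\sigma(c_-,t)-\gamma/4,\qquad u(t)=\sigma(c_+,t)+\gamma/4.$$

Fix $(t,x)\in\Omega$. If $\nabla\varphi\ne0$, some velocity makes the rate (6) zero, and that velocity is admissible.

Suppose that $\nabla\varphi=0$. Put $\lambda_p=\mu_p/\pi_p(x)^2$ and $\Lambda=\sum_p\lambda_p>0$. The vanishing of the gradient says that $\sum_p\lambda_p(p-x)=0$. Two applications of (1) give
$$\partial_t\varphi=\sum_p\lambda_p\langle\dot p,p-x\rangle=\frac1{2\Lambda}\sum_{p,q}\lambda_p\lambda_q\langle\dot p-\dot q,p-q\rangle,$$
$$\frac1{2\Lambda}\sum_{p,q}\lambda_p\lambda_q\|p-q\|^2=\sum_p\lambda_p\|p-x\|^2\le\sum_p\mu_p=1.$$
Thus $\partial_t\varphi$ is a combination of strains with nonnegative coefficients whose sum is at most $1$. It lies in $[\sigma(c_-,t),\sigma(c_+,t)]$, so every velocity is admissible.

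Take $g$ from Lemma 4 and put $h=Ug$. For $x\notin P$, the total error on the logarithmic scale is at most $(T+2)\gamma/4<\gamma$. The bounds extend to $P$ by continuity. □

**Remark 6.** The constants $c_\pm$ cannot be improved, even for two unweighted points and $k=1$, since the value at which their components merge scales with their distance. For a linear map that preserves squared distances up to $1\pm\varepsilon$, the theorem gives any pointwise factor larger than $1/\sqrt{1-\varepsilon}$. This matches the known factor for persistence diagrams. The proof applies unchanged to the $k$-distance, whose logarithm has the three properties used in its first paragraph.

### 3.3 All Distances at Once

**Theorem 7.** *If $0<\eta<1$ and $\eta(f)\le\eta$, then there is a diffeomorphism of $\mathbb{R}^N$ that is $c$-terminal for $f$, where $c=\exp\big(10\eta/(1-\eta)\big)$.*

*Proof.* Set all weights to zero and put $\theta=\eta/(1-\eta)$. Let $s_t(b)$ be $s(b)$ computed from the points at time $t$. By (5), no pairwise distance falls below $1-\eta$ times its initial value, so $\eta\,s(b)\le\theta\,s_t(b)$.

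We first claim that if $b$ is balanced and $z_b(t)$ is a multiple, possibly zero, of a unit vector $e$, then
$$|\langle\dot z_b(t),e\rangle|\le\theta\,s_t(b).\tag{7}$$
Differentiating (5) gives
$$|\langle\dot z_b(t),z_b(t)\rangle|=\big|\,\|z'_b\|-\|z_b\|\,\big|\cdot\sin t\cos t\,\big(\|z_b\|+\|z'_b\|\big)\le\eta\,s(b)\,\|z_b(t)\|.$$
The last step applies the Cauchy–Schwarz inequality to $(\sin t,\cos t)$ and $(\cos t\,\|z_b\|,\ \sin t\,\|z'_b\|)$. This proves (7) when $z_b(t)\ne0$.

If $z_b(t)=0$ and $0<t<T$, then (5) shows that $z_b(\cdot)$ vanishes identically. If $z_b(0)=0$, then $\|z_b(\tau)\|=\sin\tau\,\|z'_b\|$ for all $\tau$, so $\|\dot z_b(0)\|=\|z'_b\|\le\eta\,s(b)$. The case $z_b(T)=0$ is symmetric. This proves the claim. Taking $b=\delta_p-\delta_q$ shows that every strain has absolute value at most $\theta$.

Next, fix $(t,x)\in\Omega$. We show that some velocity $v$ satisfies
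$$|\langle v-\dot p,x-p\rangle|\le6\theta\,\|x-p\|^2\qquad\text{for all }p\in P.\tag{8}$$
This asks that the subspace $\{(\langle v,p-x\rangle)_p:v\in\mathbb{R}^N\}$ of $\mathbb{R}^P$ meet a certain box. If they were disjoint, a vector orthogonal to the subspace would be positive on the box. It therefore suffices to prove that
$$\sum_pa_p\langle\dot p,p-x\rangle\le6\theta\quad\text{whenever}\quad\sum_pa_p(p-x)=0\ \text{ and }\ \sum_p|a_p|\,\|p-x\|^2=1.$$

Given such an $a$, let $q$ be a point nearest to $x$ at time $t$. Put
$$\rho=\|x-q\|,\qquad A=\sum_pa_p,\qquad b=a-A\delta_q.$$
Then $b$ is balanced, $z_b(t)=A(x-q)$, and $\dot z_b(t)=\sum_pa_p(\dot p-\dot q)$. Since $\sum_pa_p(p-x)=0$,
$$\begin{aligned}\sum_pa_p\langle\dot p,p-x\rangle&=\sum_pa_p\langle\dot p-\dot q,p-x\rangle\\&=\sum_pa_p\langle\dot p-\dot q,p-q\rangle-\langle\dot z_b(t),x-q\rangle.\end{aligned}$$
The choice of $q$ gives $\|p-q\|\le2\|p-x\|$, so the first term is at most $4\theta$.

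It also gives $\|a\|_1\le\rho^{-2}$. Hence
$$\|b\|_1\le2\rho^{-2},\qquad\sum_p|b_p|\,\|p-x\|^2\le1+|A|\rho^2\le2,$$
and (3) gives $s_t(b)\le2/\rho$. By (7) with $e=(x-q)/\rho$, the second term has absolute value at most $2\theta$. This proves (8).

Now apply Lemma 4 to the $n$ coordinate functions on $\mathbb{R}^P$, which define the functions $\log\|x-p(t)\|$. Take $u=-\ell=10\theta/T$, which exceeds $6\theta$. The map $h=Ug$ is $e^{10\theta}$-terminal. □

The dependence on the centroid distortion is optimal for every $f$, even among maps that are not continuous.

**Theorem 8.** *If, in any dimension, some surjection $h$ is $c$-terminal for $f$, then $\eta(f)\le\frac52\,c\,(c^2-1)$.*

*Proof.* Put $\xi=c^2-1$. Let $b$ be balanced with $\|b\|_1=1$, and abbreviate $z=z_b$, $z'=z'_b$, and $s=s(b)$. Let $s'$ be the analogue of $s$ for $f(P)$, so that $s/c\le s'\le cs$. Put $m=\sum_p|b_p|\,p$ and $m'=\sum_p|b_p|f(p)$. By (1), for all $x$ and $y$,
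$$\sum_p|b_p|\,\|x-p\|^2=\|x-m\|^2+s^2,\qquad\sum_p|b_p|\,\|y-f(p)\|^2=\|y-m'\|^2+s'^2.$$

Suppose that $\|z\|>\|z'\|$. Put $x_\pm=m\pm s\,z/\|z\|$ and $y_\pm=h(x_\pm)$. The first sum equals $2s^2$ at $x_\pm$. Therefore
$$\|y_\pm-m'\|^2\le(2c^2-c^{-2})s^2\le(1+3\xi)s^2,$$
and so $\|y_+-y_-\|\le2s(1+\tfrac32\xi)$.

Since $b$ is balanced,
$$\sum_pb_p\big(\|x_--p\|^2-\|x_+-p\|^2\big)=2\langle x_+-x_-,z\rangle=4s\|z\|.$$
The corresponding sum for $y_\pm$ and $f(P)$ equals $2\langle y_+-y_-,z'\rangle$. Each squared distance changes by at most $\xi$ times itself, so the two sums differ by at most $4\xi s^2$. It follows that
$$\big(1+\tfrac32\xi\big)\|z'\|\ge\|z\|-\xi s.$$
By (2), $\|z'\|<\|z\|\le s$, and so $\|z\|-\|z'\|\le\frac52\xi s$.

If instead $\|z'\|>\|z\|$, apply the same argument to a right inverse of $h$, which is $c$-terminal for $f^{-1}$. This gives $\|z'\|-\|z\|\le\frac52\xi s'\le\frac52c\,\xi s$. □

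**Remark 9.** For $\eta(f)\le1/2$, Theorems 7 and 8 show that the infimum of the attainable constants $c$ is $1+\Theta(\eta(f))$. The implied constants do not depend on $n$, $D$, or $d$.

In particular, any map that preserves squared distances up to $1\pm\varepsilon$, with $\varepsilon\le1/4$, has a $(1+O(\sqrt\varepsilon))$-terminal diffeomorphism. As for the one-point extensions of [15], the square root is necessary. Project $(-1,0)$, $(1,0)$, and $(0,\sqrt\varepsilon)$ to the first axis. This is an $\varepsilon$-JL projection in the sense of [18], yet $b=(-\frac12,-\frac12,1)$ shows that $\eta(f)\ge\sqrt{\varepsilon/(2+\varepsilon)}$.

### 3.4 Distance Functions under Random Projection

A random projection avoids this square root. The corresponding fact for matrices with independent entries is the key step in [17]. We transfer it to $d$-maps.

**Lemma 10.** *For $0<\delta<1$, with probability at least $1-\delta$, a $d$-map $f$ satisfies*
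$$\eta(f|_P)\le C\,\frac{\omega+\sqrt{\log(2/\delta)}}{\sqrt d}.$$

*Proof.* Let $b$ be balanced with $\|b\|_1=1$. Then $z_b=\sum_{p,q}b_p|b_q|(p-q)$. Since $K$ is convex and symmetric, $z_b\in MK$, where
$$M=\sum_{p,q}|b_p||b_q|\,\|p-q\|\le\sqrt2\,s(b).$$
By linearity, $\eta(f|_P)\le\sqrt2\,\sup_{z\in K}\big|\|f(z)\|-\|z\|\big|$.

Write the Gaussian matrix in (4) as $G=SV$ with $S=(GG^\top)^{1/2}$. By rotation invariance, $V$ is a uniformly random matrix with orthonormal rows and is independent of $S$. We may take $f=\sqrt{D/d}\,V$.

For fixed $y$, the norm $\|Sy\|=\|G^\top y\|$ has mean $\kappa\|y\|$, where $\kappa\in[\sqrt{D-1},\sqrt D]$ is the mean length of a standard Gaussian vector in $\mathbb{R}^D$. Hence $\mathbb{E}\big[\|Gz\|\mid V\big]=\kappa\|Vz\|$. If $Z$ denotes the left side of (4), then
$$Z':=\sup_{z\in K}\big|\kappa\|Vz\|-\sqrt d\,\|z\|\big|\le\mathbb{E}[Z\mid V].$$
By Jensen's inequality and the tail bound (4),
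$$\|Z'\|_{L^j}\le\|Z\|_{L^j}\le C(\omega+\sqrt j)\qquad\text{for all }j\ge1.$$
Markov's inequality with $j=\max(1,\log(1/\delta))$ gives $Z'\le C(\omega+\sqrt{\log(2/\delta)})$ with probability at least $1-\delta$.

Finally, $1\le\sqrt D/\kappa\le1+1/D$, so every $z\in K$ satisfies $\big|\|f(z)\|-\|z\|\big|\le2Z'/\sqrt d+1/D$. □

We can now prove the main theorem.

**Theorem 11.** *Let $\varepsilon,\delta\in(0,1)$ and*
$$C\,\frac{\omega^2+\log(2/\delta)}{\varepsilon^2}\le d<D.$$
*In particular, $d=O(\log(n/\delta)/\varepsilon^2)$ is enough. With probability at least $1-\delta$, a $d$-map $f$ admits a diffeomorphism $h$ of $\mathbb{R}^D$ that is $(1+\varepsilon)$-terminal for $f|_P$. For all weights, all $k$, and all $x\in\mathbb{R}^D$, this one map satisfies*
$$\frac{\mathrm{d}^k_P(x)}{1+\varepsilon}\le\mathrm{d}^k_{f(P)}(h(x))\le(1+\varepsilon)\,\mathrm{d}^k_P(x).$$

*Proof.* Lemma 10 gives $\eta(f|_P)\le\varepsilon/20$. Theorem 7, in the linear setting, then gives $\log c\le10\varepsilon/19\le\log(1+\varepsilon)$. □

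The restriction of $h$ to $P$ is a Johnson–Lindenstrauss embedding [10]. So the order $\log n/\varepsilon^2$ is optimal throughout the range of the lower bound of Larsen and Nelson [12].

For nonlinear maps, Theorem 7 uses extra coordinates, and in low dimensions they can be necessary. The map of $\{0,1,R,R+1\}$ that exchanges the last two points has distortion tending to $1$ as $R\to\infty$, but it extends to no homeomorphism of the line. In high dimensions, random projection frees enough coordinates.

**Corollary 12.** *Let $0<\varepsilon\le1/10$ and $D\ge C\log n/\varepsilon^2$. Every map $f:P\to\mathbb{R}^D$ with $\eta(f)\le\varepsilon$ has a $(1+O(\varepsilon))$-terminal diffeomorphism of $\mathbb{R}^D$.*

*Proof.* Put $m=\lfloor D/2\rfloor$. Lemma 10 provides linear maps $g,g':\mathbb{R}^D\to\mathbb{R}^m$ with centroid distortion at most $\varepsilon$ on $P$ and on $f(P)$, respectively. By the triangle inequality, the map $g(p)\mapsto g'(f(p))$ has centroid distortion at most
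$$\frac{2\varepsilon+\varepsilon(1+\varepsilon)}{1-\varepsilon}\le4\varepsilon.$$
Theorem 7 gives it a terminal diffeomorphism of $\mathbb{R}^{2m}$, and hence one of $\mathbb{R}^D$, which we call $h_0$. The same theorem gives terminal diffeomorphisms $h_1,h_2$ of $\mathbb{R}^D$ for $g,g'$. Take $h_2^{-1}h_0h_1$. □

### 3.5 Persistent Homology without Monotonicity

Let $\Psi:\mathbb{R}^P\to\mathbb{R}$ be $L$-Lipschitz in the maximum norm, and define
$$\psi_P(x)=\exp\Psi\big((\log\pi_p(x))_{p\in P}\big)\qquad\text{for }x\notin P.$$
Besides $\mathrm{d}^k_P$, this class contains the following functions.

- The reciprocal $1/\mathrm{d}^k_P$ has $L=1$. Its sublevel sets are the regions covered by fewer than $k$ balls.
- The ratio of the second nearest neighbor distance to the first has $L=2$. Its sublevel sets thicken the medial axis of $P$.
- For a partition $P=A\cup B$, the function $\max(\mathrm{d}^k_A/\mathrm{d}^k_B,\ \mathrm{d}^k_B/\mathrm{d}^k_A)$ has $L=2$. Its sublevel sets thicken the decision boundary of the majority vote among $2k-1$ nearest neighbors.

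Theorem 11 compares $\psi_P$ with $\psi_{f(P)}$ on $\mathbb{R}^D$. The sublevel sets of the latter need not retract onto those in $\mathbb{R}^d$, so passing to $\mathbb{R}^d$ takes one more step.

**Lemma 13.** *Let $Y'$ be open in $\mathbb{R}^m\times[0,\infty)$, and let $Y\subset\mathbb{R}^m\times\mathbb{R}^j$ be its preimage under $(y,z)\mapsto(y,\|z\|)$. The map $Y\to Y'$ induces isomorphisms on $H_r$ for $r\le j-2$.*

*Proof.* Cover $Y'$ by the open sets
$$A'=\{(y,s):\{y\}\times[0,s]\subset Y'\},\qquad B'=\{(y,s)\in Y':s>0\},$$
and let $A,B$ be their preimages. Both $A$ and $A'$ deformation retract onto $\{y:(y,0)\in Y'\}$, compatibly with the map. Also $B\cong B'\times S^{j-1}$ and $A\cap B\cong(A'\cap B')\times S^{j-1}$, and on these sets the map is the projection. So it induces isomorphisms in degrees at most $j-2$ on $A$, $B$, and $A\cap B$. Apply the five lemma to the Mayer–Vietoris sequences. □

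**Theorem 14.** *Let $\varepsilon,\delta\in(0,1)$ and $C\log(n/\delta)/\varepsilon^2\le d<D$. With probability at least $1-\delta$, a $d$-map $f$ has the following property. For all weights, all $L$, all $L$-Lipschitz $\Psi$, and all $r\le d/2-2$, the persistence modules*
$$H_r\big(\{x\in\mathbb{R}^D\setminus P:\psi_P(x)<\alpha\}\big)\quad\text{and}\quad H_r\big(\{y\in\mathbb{R}^d\setminus f(P):\psi_{f(P)}(y)<\alpha\}\big)$$
*are $(1+\varepsilon)^L$-interleaved.*

*Proof.* Write $M(X,N)$ for the module defined by a copy $X$ of $P$ in $\mathbb{R}^N$. Put $c=(1+\varepsilon)^{1/3}$ and $Q=f(P)$. A $c$-terminal diffeomorphism changes $\psi$ by a factor of at most $c^L$, so it gives a $c^L$-interleaving. By Theorem 11, with probability at least $1-\delta$, we have such an interleaving between $M(P,D)$ and $M(Q,D)$.

Put $m=\lfloor d/2\rfloor$ and apply Theorem 11 to $Q\subset\mathbb{R}^d$, with target dimension $m$ and failure probability $1/2$. It shows that there exists a $c$-terminal diffeomorphism $h'$ of $\mathbb{R}^d$ that takes $Q$ to a set $Q'\subset\mathbb{R}^m$. The map $h'$ interleaves $M(Q,d)$ with $M(Q',d)$. Its product with the identity interleaves $M(Q,D)$ with $M(Q',D)$.

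On both $\mathbb{R}^m\times\mathbb{R}^{d-m}$ and $\mathbb{R}^m\times\mathbb{R}^{D-m}$, the value $\psi_{Q'}(y,z)$ is the same function of $(y,\|z\|)$. Since $r\le d-m-2$, Lemma 13 identifies both $M(Q',d)$ and $M(Q',D)$ with the module of that function on the half-space. These isomorphisms commute with the inclusions of sublevel sets. Composing the three interleavings gives the factor $c^{3L}=(1+\varepsilon)^L$. □

Some restriction on the degree is needed. The sublevel sets of $1/\|x-p\|$ in $\mathbb{R}^d$ carry a class of degree $d-1$ at every scale, and those in $\mathbb{R}^D$ carry none.

## 4 Discussion

The agreement of persistence diagrams under random projection comes from an agreement of the functions themselves. Any construction that is invariant under homeomorphisms and stable under small relative changes of a function inherits the guarantee. Since one diffeomorphism serves for all $k$, all weights, and all subsets of $P$, it also respects the inclusions among their sublevel sets.

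**Samples from a fixed object.** The dimension in Theorem 11 depends on $P$ only through $\omega$. If $P$ is drawn from a set whose unit chords have bounded Gaussian width, such as a subspace or a compact smooth submanifold, then the target dimension does not grow with the size of the sample.

**Open Problems.** Our diffeomorphisms come from a partition of unity, and the proof gives no useful bound on their derivatives. Can the map in Theorem 11 and its inverse have Lipschitz constants independent of $n$ and $D$? Can they be evaluated in polynomial time? The velocity at one point is the solution of the linear system of inequalities (8), so the difficulty is to choose these solutions to vary slowly.

Theorem 14 loses the upper half of the degrees. Taking a smaller $m$ in its proof extends the range to $r\le d-O(\log n/\varepsilon^2)$. We do not know whether that gap is necessary.
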